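\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Psihat}{\hat{\Psi}}
\newcommand{\Rrem}{R_{\mathrm{rem}}}
\newcommand{\VarJK}{\widehat{\mathrm{Var}}_{\mathrm{JK}}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Half-Sample Inference Beyond the Jackknife for Centered Estimators
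with Non-Negligible Remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the remainder in a von~Mises expansion contributes to sampling variation,
the usual response is to look for a better variance estimator. We show that
suitably centered estimators admit valid intervals without any variance
estimate. Refit the estimator on $B$ random halves of the independent clusters
and report the range of the results. This interval misses the target with
probability at most $2/(B+1)$ in three settings. The bound holds in finite
samples if the estimation error changes sign under distribution-preserving
reflections of the clusters. It holds asymptotically, with a fixed or growing
number of heterogeneous clusters, if the refits have a joint normal limit
centered at the target, whatever its correlations. It also holds
asymptotically without symmetry or a limit law, if the half-sample estimator
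is median unbiased and no single cluster has appreciable influence on the sign
of its error. In the last setting we obtain the sharp correction for median
bias. None of these results requires a small remainder. For an asymptotically
linear estimator and many i.i.d.\ clusters, 39 refits give limiting coverage of
exactly 95\% and a mean limiting length 1.10 times that of the Wald interval.
A version with more refits and a randomized rank has the same guarantees and
approaches 1.05. The results extend Hartigan's typical value theorem, as an
inequality, to nonlinear estimators and arbitrary regression designs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Confidence intervals for semiparametric estimators usually start from an
expansion over $J$ independent units or clusters,
\begin{equation}
  \Psihat-\Psi_0=\frac1J\sum_{j=1}^J D^*(O_j)+\Rrem .
  \label{eq:expansion}
\end{equation}
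\citet{liwu2026} study the near-boundary regime, in which $\Rrem$ has
negligible mean and a variance comparable to that of the linear term. The
estimator is then correctly centered, but the sandwich omits part of its
spread. They justify jackknife and bootstrap intervals by assuming a central
limit theorem together with either a leave-one-out linearization of $\Rrem$ or
Mallows-2 consistency of the bootstrap. The linearization condition fails in
their Gaussian boundary example. The theory also requires $J\to\infty$,
although the motivating trials may have only ten clusters.

The question behind that work is whether correct centering is enough. Can a
centered estimator be turned into a valid and reasonably short interval by
refitting alone, when its remainder is unknown and the clusters may be few and
dissimilar?

This paper gives a positive answer under each of three notions of centering.
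The procedure refits the estimator on $B$ random halves of the clusters and
reports the smallest and largest values. Its noncoverage is at most $2/(B+1)$
\begin{enumerate}[label=\roman*.]
\item in finite samples, if reflecting the clusters preserves their laws and
  reverses the sign of the estimation error (Theorem~\ref{thm:finite});
\item asymptotically, for any number of clusters, if the refits are jointly
  normal in the limit and centered at $\Psi_0$ (Theorem~\ref{thm:normal});
\item asymptotically, if the half-sample estimator is median unbiased and no
  single cluster appreciably affects the sign of its error
  (Theorem~\ref{thm:median}).
\end{enumerate}
The size and order of the remainder are unrestricted. The first two results
assume no relation between the fits on different subsets. The third needs
neither a rate of convergence nor a limit law. A refit that cannot be computed
is counted conservatively, as described in Section~\ref{sec:setup}.

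The procedure goes back to \citet{hartigan1969}. His typical value theorem says
that subsample means of independent continuous observations, symmetric about a
common point, divide the line into intervals that are equally likely to
contain that point. \citet{maritz1979} treats M-estimators of location, and
\citet{hartigan1970} obtains exact intervals for a linear regression parameter
from suitably chosen subsamples. The asymptotic theory of \citet{hartigan1975}
concerns statistics that behave like means. For general estimators Hartigan's
equalities fail. We show that their cumulative sums survive as inequalities,
in the direction needed for coverage.

Few-cluster methods based on separate cluster estimates
\citep{ibragimov2010,canay2017} require each cluster, or each group in a fixed
partition, to give its own centered estimate; here the subsets overlap, and
each can contain half of the data. The fixed-$J$ theory of the wild bootstrap
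imposes homogeneity on the design \citep{canay2021}, and that of the $V$-fold
jackknife assumes asymptotic linearity \citep{li2026vfold}. The Efron--Stein
inequality \citep{efron1981} controls the jackknife only in expectation. For
least squares with normal errors and an arbitrary design, \citet{hansen2022}
bounds the jackknife pivot by a Cauchy law, which guarantees about 70\%
coverage at the critical value 1.96. Outside the normal case, subsampling needs
a limit law and a known or estimable rate \citep{politis1994}. The HulC of
\citet{kuchibhotla2024} needs only a bound on median bias, but at the 95\%
level it uses five or six disjoint batches. Our additional influence condition
permits overlapping halves. For asymptotically linear estimators this lowers
the mean limiting length from 1.43 to 1.10 times the Wald length.

The proofs draw on two earlier ideas. The first is the inequality of
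\citet{landau1953} for the scores of a tournament. Related counting arguments
underlie the jackknife+ \citep{barber2021} and the permutation test of
\citet{guan2024}. The second is Gaussian noise stability
\citep{borell1985,mossel2010}, in the inductive form of \citet{de2016}. We
adapt that induction to deletion of clusters with arbitrary sample spaces,
imposing an influence condition on only one of the two functions involved.

\section{Setup and the Half-Sample Interval}
\label{sec:setup}

\subsection{Subsample estimators}

Let $\calG$ be a $\sigma$-field of quantities that are held fixed, such as
covariates, treatment assignments, fold labels, and random seeds. It may be
trivial. The real target $\Psi_0$ may be $\calG$-measurable.

\begin{assumption}[Independent Clusters]
\label{ass:indep}
The clusters $O_1,\ldots,O_J$ take values in standard Borel spaces and are
independent given $\calG$. Their sizes and laws may differ, and dependence
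within a cluster is unrestricted.
\end{assumption}

\begin{definition}[Subsample Estimator]
For $S\subseteq\{1,\ldots,J\}$, the estimator $\Psihat_S$ is a measurable
function of $O_S=(O_j)_{j\in S}$ and of $\calG$-measurable quantities. The set
$S$ is \emph{usable} if $\Psihat_S$ is defined. Usability is determined by
$\calG$, and the empty set is unusable.
\end{definition}

\subsection{Designs and intervals}

\begin{definition}[Half-Sample Design]
\label{def:design}
Choose a binary matrix $H$ with rows $0,\ldots,B$ and $J$ columns, using only
$\calG$ and external randomization. Put
\[
  S_{il}=\{j:H_{ij}\ne H_{lj}\}.
\]
Draw a reference row $I$ uniformly from $\{0,\ldots,B\}$, independently of
everything else, and refit on the $B$ sets $S_{Il}$, $l\ne I$. In the
\emph{independent design}, the entries of $H$ are independent fair bits.
\end{definition}

The independent design amounts to drawing $B$ independent subsets, each of
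which retains every cluster with probability $1/2$. When $J$ is small, a fixed
$H$ with well-separated rows avoids very small subsets. For example, a
normalized Hadamard matrix of order 40, with its constant column removed, gives
$B=39$ subsets that each contain 20 of 39 clusters or groups of clusters. For
$J=16$, any 40 words of the extended BCH code of length 16 and dimension 7 give
subsets of at least six clusters.

\begin{definition}[Half-Sample Interval]
Let $\underline\Psi_k$ be the $k$th smallest refit, with unusable sets counted
as $-\infty$. Let $\overline\Psi_k$ be the $k$th largest, with unusable sets
counted as $+\infty$. Define
\[
  \CI_k=[\underline\Psi_k,\overline\Psi_k],\qquad
  m_k^+=\PP(\underline\Psi_k>\Psi_0),\qquad
  m_k^-=\PP(\overline\Psi_k<\Psi_0).
\]
\end{definition}

\subsection{The typical value inequality}

In Hartigan's setting, $m_k^\pm=k/(B+1)$. Our results establish the
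\emph{typical value inequality}
\begin{equation}
  \sum_{k=1}^K m_k^\pm\;\le\;\sum_{k=1}^K\frac{k}{B+1},
  \qquad K=1,\ldots,B.
  \label{eq:tvi}
\end{equation}
We say that it holds asymptotically if it holds with $\limsup$ in front of the
left side. In such statements $B$ is fixed, while $J$, the cluster laws, the
estimators, and the design may all vary along the sequence.

\begin{proposition}[Coverage Consequences]
\label{prop:coverage}
Suppose \eqref{eq:tvi} holds, and let $1\le k,K\le(B+1)/2$.
\begin{enumerate}[label=\alph*.]
\item The range $\CI_1$ has noncoverage at most $2/(B+1)$.
\item If the rank is drawn independently and uniformly from $\{1,\ldots,K\}$,
  the resulting interval has noncoverage at most $(K+1)/(B+1)$.
\item The interval $\CI_k$ has noncoverage at most $2(2k-1)/(B+1)$.
\end{enumerate}
If \eqref{eq:tvi} holds asymptotically, so do these bounds.
\end{proposition}

\begin{proof}
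Dividing \eqref{eq:tvi} by $K$ and adding the two sides gives (b), and (a) is
the case $K=1$. Since $m_k^\pm$ is nondecreasing in $k$,
$km_k^\pm\le\sum_{l=k}^{2k-1}m_l^\pm\le k(2k-1)/(B+1)$, which gives (c).
\end{proof}

Parts (b) and (c) are discrete forms of known rules for variables dominated by
the uniform law in convex order \citep{wang2024}.

\section{Finite-Sample Coverage}
\label{sec:finite}

\begin{assumption}[Cluster Reflection]
\label{ass:reflect}
Given $\calG$, there are measurable maps $R_j$ such that $R_j\circ R_j$ is the
identity, $R_jO_j$ has the same law as $O_j$, and, for every usable $S$ and
every $o_S$,
\[
  \sign\bigl\{\Psihat_S\bigl((R_jo_j)_{j\in S}\bigr)-\Psi_0\bigr\}
  =-\sign\bigl\{\Psihat_S(o_S)-\Psi_0\bigr\}.
\]
\end{assumption}

The maps $R_j$ may depend on unknown parameters, because the procedure never
evaluates them. The condition concerns only the simultaneous reflection of all
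clusters in $S$. Reflecting some of them may change $\Psihat_S$ in any way.

\begin{theorem}[Finite-Sample Typical Value Inequality]
\label{thm:finite}
Under Assumptions~\ref{ass:indep} and~\ref{ass:reflect}, inequality
\eqref{eq:tvi} holds for every $J$, every $B$, and every half-sample design.
It also holds conditionally on $(\calG,H)$.
\end{theorem}

\noindent\emph{Proof.} See Supplement S1.\par

\begin{corollary}[Equivariant Regression Estimators]
\label{cor:regression}
Let $Y_j=X_j\beta+e_j$ and $\Psi_0=c^\top\beta$, where the matrices $X_j$ are
$\calG$-measurable. Suppose that, given $\calG$, the vectors $e_j$ are
independent and $e_j$ has the same law as $-e_j$. If, on every usable set and
for all $Y$ and $\gamma$,
\begin{equation}
  \Psihat_S(Y+X\gamma)=\Psihat_S(Y)+c^\top\gamma,
  \qquad \Psihat_S(-Y)=-\Psihat_S(Y),
  \label{eq:equivariant}
\end{equation}
then \eqref{eq:tvi} holds.
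\end{corollary}

\begin{proof}
Take $R_jY_j=2X_j\beta-Y_j$. Then \eqref{eq:equivariant} gives
$\Psihat_S(RY)=2\Psi_0-\Psihat_S(Y)$.
\end{proof}

Condition \eqref{eq:equivariant} holds for least squares, for regression
M-estimators with an even loss and a unique minimizer, and for feasible
generalized least squares with even, translation-invariant covariance estimates
\citep{kackar1981}. The corollary places no restriction on leverage,
heteroskedasticity, or moments. The number of regressors matters only through
usability.

\section{Few Heterogeneous Clusters: Normal Limits}
\label{sec:normal}

\subsection{Coverage under an arbitrary correlation structure}

A quadratic remainder is unchanged when all errors change sign, so
Assumption~\ref{ass:reflect} often fails in the near-boundary regime. The next
condition requires no symmetry of the data or of the estimator.

\begin{assumption}[Centered Normal Limit]
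\label{ass:normal}
There are positive $\calG$-measurable scales $s_S$ such that, for each row $i$,
the conditional law given $(\calG,H)$ of
\[
  \Bigl(\frac{\Psihat_{S_{il}}-\Psi_0}{s_{S_{il}}}:\ l\ne i,\ S_{il}
  \text{ usable}\Bigr)
\]
has bounded-Lipschitz distance $o_P(1)$ from the set of mean-zero normal laws
with unit marginal variances.
\end{assumption}

The scales are unknown and may be of different orders for different subsets.
The correlation matrices may be singular and need not converge. No moments of
the estimators are assumed.

\begin{theorem}[Typical Value Inequality Under Joint Normality]
\label{thm:normal}
Under Assumptions~\ref{ass:indep} and~\ref{ass:normal}, inequality
\eqref{eq:tvi} holds asymptotically, whether $J$ is fixed or grows.
\end{theorem}

\noindent\emph{Proof.} See Supplement S2.1.\par

The proof assigns each interaction among clusters to one of the clusters
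involved. This produces a linear Gaussian estimator with the same limiting
covariance, to which Theorem~\ref{thm:finite} applies. Interactions of every
order are handled at once. For second-order remainders there is a simple
sufficient condition.

\begin{corollary}[Second-Order Remainders]
\label{cor:quadratic}
Let $J$ be fixed, let $\calG$ be trivial, and suppose
Assumption~\ref{ass:indep} holds. Let $\zeta_j=\zeta_j(O_j)$ be standard normal
vectors of any dimensions. Suppose that for each usable $S$,
\[
  \frac{\Psihat_S-\Psi_0}{s_S}
  =\ell_S^\top\zeta_S+\zeta_S^\top M_S\zeta_S-\tr M_S+o_P(1),
\]
where $\ell_S$ and the symmetric matrix $M_S$ are nonrandom,
$\|\ell_S\|^2+2\|M_S\|_F^2=1$, and $\|M_S\|_{\mathrm{op}}\to0$. Then
\eqref{eq:tvi} holds asymptotically.
\end{corollary}

\noindent\emph{Proof.} See Supplement S2.2.\par

The quadratic term may carry any share of the variance, including all of it.

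\subsection{Comparison with the leave-one-out jackknife}

Write $\Psihat$ for the full-sample estimator and
$\VarJK=\frac{J-1}{J}\sum_j(\Psihat^{(-j)}-\bar\Psi_{(-\cdot)})^2$ for its
cluster jackknife variance. Although the jackknife overcounts a second-order
remainder in expectation, the analogue of Theorem~\ref{thm:normal} is false for
its Wald interval. This is so even when the estimator weights all clusters
equally.

\begin{proposition}[Polynomial Tails of the Jackknife Pivot]
\label{prop:jk}
There is a sequence of unbiased second-order U-statistics of $J\to\infty$
independent, heteroskedastic Gaussian clusters that satisfies
Assumption~\ref{ass:normal} and, for every $c>0$,
\[
  \liminf\PP\Bigl(|\Psihat-\Psi_0|>c\,\VarJK^{1/2}\Bigr)
  \ge\frac{1}{2\sqrt{(1+3c^2)(1+9c^2)}}.
\]
\end{proposition}

\noindent\emph{Proof.} See Supplement S2.3.\par

With normal or $t_{J-1}$ critical values, nominal noncoverage of 1\% and 0.1\%
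thus becomes at least 1.4\% and 0.87\% in the limit.

\section{Many Clusters: Coverage Without a Limit Law}
\label{sec:median}

\subsection{The comparison theorem}

We now drop both symmetry and normality. This section uses the independent
design and a trivial $\calG$; otherwise the results apply conditionally on
$\calG$. Let $S$ be a uniformly random subset, independent of the data
$O=(O_1,\ldots,O_J)$. An event involving an unusable refit is taken not to
occur. Define
\[
  U^\pm=\PP\{\pm(\Psihat_S-\Psi_0)>0\mid O\},\qquad
  U^\pm_{-j}=\PP\{\pm(\Psihat_{S\setminus\{j\}}-\Psi_0)>0\mid O\}.
\]
Thus $U^+$ is the fraction of half-sample estimates above the target, and
$U^+_{-j}$ is the same fraction after cluster $j$ is discarded.

\begin{definition}[Centering and Influence]
Put
\[
  a^\pm=\EE U^\pm,\qquad
  \iota^\pm=\EE\max_{1\le j\le J}|U^\pm-U^\pm_{-j}|.
\]
The half-sample estimator is \emph{median unbiased} if $a^\pm\le1/2$.
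\end{definition}

Let $N_0,N_1,\ldots,N_B$ be independent standard normal variables, and let
$N_{(k)}$ be the $k$th smallest of $N_1,\ldots,N_B$. Set
\[
  \pi_k(a)=\PP\{N_0+N_{(k)}+\sqrt2\,\Phi^{-1}(a)>0\}.
\]
This function is continuous and increasing on $[0,1]$. Exchangeability of
$-N_0,N_1,\ldots,N_B$ gives $\pi_k(1/2)=k/(B+1)$.

\begin{theorem}[Linear Normal Estimators Are Least Favorable]
\label{thm:median}
There are universal constants $C,c>0$ such that, under
Assumption~\ref{ass:indep} and the independent design, every family of
subsample estimators satisfies
\begin{equation}
  \sum_{k=1}^K m_k^\pm\;\le\;\sum_{k=1}^K\pi_k(a^\pm)+CB\,(\iota^\pm)^{c},
  \qquad K=1,\ldots,B.
  \label{eq:median}
\end{equation}
In particular, \eqref{eq:tvi} holds asymptotically if
$\limsup a^\pm\le1/2$ and $\iota^\pm\to0$.
\end{theorem}

\noindent\emph{Proof.} See Supplement S3.\par

Proposition~\ref{prop:linear} shows that the first term on the right of
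\eqref{eq:median} is attained in the limit by a sample mean with the same
median bias. If only a bound $a^\pm\le\bar a<1$ is known, the range remains
asymptotically valid at a prescribed level once $B$ is large enough, because
$\pi_1(\bar a)\to0$ as $B\to\infty$.

\subsection{A leave-one-out sufficient condition}

\begin{corollary}[Sign Stability]
\label{cor:stable}
In the setting of Theorem~\ref{thm:median}, suppose $\limsup a^\pm\le1/2$.
Suppose also that, with probability tending to one, $S$ and all
$S\setminus\{j\}$ are usable and
\begin{equation}
  \max_{j\in S}|\Psihat_{S\setminus\{j\}}-\Psihat_S|<|\Psihat_S-\Psi_0|.
  \label{eq:stable}
\end{equation}
Then \eqref{eq:tvi} holds asymptotically.
\end{corollary}

\begin{proof}
On the stated event $\mathcal E$, no single deletion changes the sign of
$\Psihat_S-\Psi_0$. Hence $|U^\pm-U^\pm_{-j}|\le\PP(\mathcal E^c\mid O)$ for
all $j$, and $\iota^\pm\le\PP(\mathcal E^c)\to0$.
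\end{proof}

\begin{remark}[Relation to the near-boundary regime]
Suppose the clusters are i.i.d., the fits are usable, and \eqref{eq:expansion}
holds on the half-sample with $D^*$ square integrable. Let $b_j$ be the change
in the remainder caused by deleting cluster $j$. The largest change in the
linear term is $o_P(J^{-1/2})$. Corollary~\ref{cor:stable} therefore applies if
\[
  \max_j|b_j|=o_P(J^{-1/2})
\]
and $\sqrt J(\Psihat_S-\Psi_0)$ has any limit law with mass $1/2$ on each open
half-line. By comparison, Assumption~5.1 of \citet{liwu2026} requires a uniform
approximation of the $b_j$ to within $o_P(J^{-1})$ and a particular limit for
their sum of squares. We also need no condition on the covariance between the
linear term and the remainder.
\end{remark}

\section{Exactness, Length, and Sharpness}
\label{sec:sharp}

\subsection{Asymptotically linear estimators}

The following calculation is classical in substance
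\citep{forsythe1970,hartigan1975}. It measures the cost of the guarantees when
the sandwich would have sufficed.

\begin{proposition}[Limit Under Linearity]
\label{prop:linear}
Use the independent design with $J\to\infty$ i.i.d.\ clusters. Let $D^*$ have
mean zero and variance $\sigma^2\in(0,\infty)$, and suppose
\[
  \sqrt J(\Psihat_S-\Psi_0)
  =\frac{\sqrt J}{|S|}\sum_{j\in S}D^*(O_j)+\delta\sigma+o_P(1).
\]
Then the $B$ refit errors, multiplied by $\sqrt J$, converge jointly in law to
$\sigma(N_0+N_b+\delta)$, $b=1,\ldots,B$. Consequently
$a^\pm\to\Phi(\pm\delta/\sqrt2)$ and $m_k^\pm-\pi_k(a^\pm)\to0$. If
$\delta=0$, the bounds in Proposition~\ref{prop:coverage}(a) and~(b) are
attained in the limit.
\end{proposition}

\noindent\emph{Proof.} See Supplement S4.1.\par

Table~\ref{tab:length} compares the resulting lengths. The first two intervals
have random limiting lengths. The third removes that Monte Carlo variation at
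the price of some overcoverage.

\begin{table}[htbp]
\centering\small
\caption{Intervals with a 95\% guarantee, under Proposition~\ref{prop:linear}
with $\delta=0$. Length is the mean of the limit law, relative to the 95\% Wald
interval. The calculations are in Supplement S4.1.}
\label{tab:length}
\begin{tabular}{llrr}
\toprule
Interval & Refits & Limiting coverage & Length\\
\midrule
Range & $B=39$ & 0.950 & 1.10\\
Random rank & $B+1=20(K+1)$, $K\to\infty$ & 0.950 & 1.05\\
Fixed rank & $B+1=40(2k-1)$, $k\to\infty$ & 0.975 & 1.14\\
HulC & 5 or 6 disjoint batches & 0.950 & 1.43\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limits of the guarantees}

\begin{proposition}[Two Counterexamples]
\label{prop:counter}
Use the independent design.
\begin{enumerate}[label=\alph*.]
\item For every $\epsilon>0$ there are $J$, $B$, $k$, and unbiased linear
  estimators of independent Gaussian clusters such that
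  $m_k^+\ge(2-\epsilon)k/(B+1)$.
\item There are i.i.d.\ clusters and estimators, exactly median unbiased on
  every nonempty subset, such that $\liminf_{J\to\infty}m_1^+\ge1/4$ for
  every $B$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Supplement S4.2.\par

By part (a), the sums in \eqref{eq:tvi} cannot be compared term by term, and
the factor two lost at a fixed rank is unavoidable. By part (b), the influence
term in \eqref{eq:median} cannot be omitted.

\section{Analytic Illustration}
\label{sec:examples}

\subsection{Cross-fitting and own-cluster adjustment}

Consider the stepped-wedge model~(M) of \citet{liwu2026}, with crossover times
and fold labels placed in $\calG$. It has the form $Y_j=X_j\beta+e_j$, where
$X_j$ holds treatment and period indicators and $c^\top\beta$ is the treatment
effect. A single cluster cannot separate treatment from period effects, so
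separate cluster estimates are unavailable. On a subset $S$, the cross-fitted
estimator is
\[
  \Psihat_S=\frac1{|S|}\sum_{j\in S}
  \bigl\{c^\top\hat\beta_{S,j}+w_j^\top(Y_j-X_j\hat\beta_{S,j})\bigr\}.
\]
Here $w_j$ is the vector of normalized inverse-probability weights, and
$\hat\beta_{S,j}$ is the least-squares fit on the clusters of $S$ outside the
fold of $j$. We use unstabilized least squares and call $S$ usable when all
these regressions have full rank. The own-cluster adjustment replaces $w_j$ by
its deviation from the within-cluster mean.

Both versions satisfy \eqref{eq:equivariant}. If the cluster error vectors are
symmetric, the range of 39 refits therefore has coverage at least 95\% in
finite samples. The same is true with added covariates, cluster-specific error
laws, and weights fitted by any method that uses only $\calG$. In the numerical
example of \citet[Remark~6.1]{liwu2026}, the plug-in sandwich of the
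own-cluster estimator captures about 13\% of the variance.

\subsection{The Gaussian boundary example}

Let $X_j\sim N(\Psi_0,\sigma^2)$ and $V_j,W_j\sim N_p(0,I)$ be mutually
independent, and put $\Psihat_S=\bar X_S+\bar V_S^\top\bar W_S$. This is the
example in which \citet{liwu2026} find the jackknife inconsistent. The map
$(X,V,W)\mapsto(2\Psi_0-X,-V,W)$ satisfies Assumption~\ref{ass:reflect}, so
\eqref{eq:tvi} holds for all $J$ and $p$.

If $p/J\to\kappa>0$, the scaled refit errors under the independent design
converge jointly to
\begin{equation}
  \sqrt{\sigma^2+\kappa}\,N_0+\sqrt{\sigma^2+3\kappa}\,N_b,
  \qquad b=1,\ldots,B
  \label{eq:boundary}
\end{equation}
(Supplement S4.3). For $B=39$, the mean limiting length is about
$1.10\{(\sigma^2+3\kappa)/(\sigma^2+\kappa)\}^{1/2}$ times that of the oracle
Wald interval. This ratio is below two for every $\kappa$.

\section{Discussion}
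\label{sec:disc}

A non-negligible remainder makes variance estimation difficult, but it need not
prevent valid inference. Under reflection symmetry or a centered joint normal
limit, the range of the half-sample refits misses the target no more often than
it does for the sample mean, whatever the remainder and the heterogeneity of
the clusters. Median unbiasedness gives the same asymptotic conclusion when no
cluster is influential. For i.i.d.\ asymptotically linear estimators, this
protection costs 5--10\% in mean limiting length.

The method does not remove bias, and centering is required at about half the
sample size. A skewed remainder with mean zero can have nonzero median, which
must then be bounded and entered in \eqref{eq:median}. The constants in that
inequality are not optimized, so its practical content is asymptotic. Unusable
refits can produce infinite endpoints. In particular, a finite range with
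$B=39$ requires 40 distinct rows of $H$, and hence at least six clusters.

Two questions remain open. One is whether a procedure with the same guarantees
can match the Wald length for asymptotically linear estimators. The other is
whether the median bias of a general second-order remainder can be usefully
bounded from the refits themselves.

\begin{thebibliography}{99}\small

\bibitem[Barber et~al.(2021)]{barber2021}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A. and Tibshirani, R.~J. (2021).
Predictive inference with the jackknife+. \emph{Ann. Statist.} 49, 486--507.

\bibitem[Borell(1985)]{borell1985}
Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity
process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.

\bibitem[Canay et~al.(2017)]{canay2017}
Canay, I.~A., Romano, J.~P. and Shaikh, A.~M. (2017). Randomization tests under
an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.

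\bibitem[Canay et~al.(2021)]{canay2021}
Canay, I.~A., Santos, A. and Shaikh, A.~M. (2021). The wild bootstrap with a
``small'' number of ``large'' clusters. \emph{Rev. Econ. Stat.} 103, 346--363.

\bibitem[De et~al.(2016)]{de2016}
De, A., Mossel, E. and Neeman, J. (2016). Majority is stablest: discrete and
SoS. \emph{Theory Comput.} 12, article 4.

\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Ann. Statist.} 9, 586--596.

\bibitem[Forsythe and Hartigan(1970)]{forsythe1970}
Forsythe, A. and Hartigan, J.~A. (1970). Efficiency of confidence intervals
generated by repeated subsample calculations. \emph{Biometrika} 57, 629--639.

\bibitem[Guan(2024)]{guan2024}
Guan, L. (2024). A conformal test of linear models via permutation-augmented
regressions. \emph{Ann. Statist.} 52, 2059--2080.

\bibitem[Hansen(2022)]{hansen2022}
Hansen, B.~E. (2022). Jackknife standard errors for clustered regression.
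Working paper, University of Wisconsin.

\bibitem[Hartigan(1969)]{hartigan1969}
Hartigan, J.~A. (1969). Using subsample values as typical values.
\emph{J. Amer. Statist. Assoc.} 64, 1303--1317.

\bibitem[Hartigan(1970)]{hartigan1970}
Hartigan, J.~A. (1970). Exact confidence intervals in regression problems with
independent symmetric errors. \emph{Ann. Math. Statist.} 41, 1992--1998.

\bibitem[Hartigan(1975)]{hartigan1975}
Hartigan, J.~A. (1975). Necessary and sufficient conditions for asymptotic
joint normality of a statistic and its subsample values.
\emph{Ann. Statist.} 3, 573--580.

\bibitem[Ibragimov and M\"uller(2010)]{ibragimov2010}
Ibragimov, R. and M\"uller, U.~K. (2010). $t$-statistic based correlation and
heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.

\bibitem[Kackar and Harville(1981)]{kackar1981}
Kackar, R.~N. and Harville, D.~A. (1981). Unbiasedness of two-stage estimation
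and prediction procedures for mixed linear models.
\emph{Comm. Statist. Theory Methods} 10, 1249--1261.

\bibitem[Kela et~al.(2020)]{kela2020}
Kela, A., von Prillwitz, K., \AA berg, J., Chaves, R. and Gross, D. (2020).
Semidefinite tests for latent causal structures.
\emph{IEEE Trans. Inform. Theory} 66, 339--349.

\bibitem[Kuchibhotla et~al.(2024)]{kuchibhotla2024}
Kuchibhotla, A.~K., Balakrishnan, S. and Wasserman, L. (2024). The HulC:
confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86, 586--622.

\bibitem[Landau(1953)]{landau1953}
Landau, H.~G. (1953). On dominance relations and the structure of animal
societies: III. \emph{Bull. Math. Biophys.} 15, 143--148.

\bibitem[Li and Wu(2026)]{liwu2026}
Li, L. and Wu, P. (2026). Variance inference beyond the sandwich for estimators
with second-order remainders. arXiv:2603.14561.

\bibitem[Li et~al.(2026)]{li2026vfold}
Li, Y., Ertefaie, A. and van der Laan, M. (2026). The $V$-fold jackknife for
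semiparametric inference: variance estimation, confidence intervals, and
simultaneous confidence bands. arXiv:2607.22493.

\bibitem[Maritz(1979)]{maritz1979}
Maritz, J.~S. (1979). A note on exact robust confidence intervals for location.
\emph{Biometrika} 66, 163--166.

\bibitem[Mossel et~al.(2010)]{mossel2010}
Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of
functions with low influences: invariance and optimality.
\emph{Ann. of Math.} 171, 295--341.

\bibitem[Politis and Romano(1994)]{politis1994}
Politis, D.~N. and Romano, J.~P. (1994). Large sample confidence regions based
on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.

\bibitem[Wang(2024)]{wang2024}
Wang, R. (2024). Testing with p*-values: between p-values, mid p-values, and
e-values. \emph{Bernoulli} 30, 1313--1346.

\end{thebibliography}

\clearpage
\appendix
\setcounter{section}{0}
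\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\section*{Supplementary Material}

We prove the three theorems for $m_k^+$. The statements for $m_k^-$ follow by
changing the signs of the estimators and the target.

\section{Proof of Theorem~\ref{thm:finite} (Finite-Sample Coverage)}

Condition throughout on $(\calG,H)$.

\paragraph{Step 1: reflected copies of the data.}
For each row $i$, define a data set $O^i$ by
\[
  O^i_j=\begin{cases}R_jO_j,&H_{ij}=1,\\ O_j,&H_{ij}=0.\end{cases}
\]
The clusters are independent and each $R_j$ preserves the law of $O_j$, so
every $O^i$ has the law of $O$. Say that \emph{$i$ beats $l$} if $S_{il}$ is
usable and $\Psihat_{S_{il}}(O^i)>\Psi_0$. Let $d_i$ be the number of rows
$l\ne i$ that $i$ does not beat.

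The event $\underline\Psi_k>\Psi_0$ occurs exactly when fewer than $k$ refits
are unusable or at most $\Psi_0$. Its probability given $I=i$ is therefore
$\PP(d_i<k)$. Since $\sum_{k\le K}\one\{d_i<k\}=(K-d_i)_+$,
\begin{equation}
  \sum_{k=1}^K m_k^+=\frac1{B+1}\,\EE\sum_{i=0}^B(K-d_i)_+ .
  \label{eq:scores}
\end{equation}

\paragraph{Step 2: two rows cannot beat each other.}
We have $S_{il}=S_{li}$. For $j$ in this set, exactly one of $O_j^i$ and
$O_j^l$ is reflected. Because $R_j$ is an involution, $O^l_j=R_jO^i_j$. The
estimator $\Psihat_{S_{il}}$ uses no other clusters. By
Assumption~\ref{ass:reflect}, its errors on $O^i$ and $O^l$ cannot both be
positive.

\paragraph{Step 3: counting.}
Let $\mathcal I=\{i:d_i<K\}$ and $r=|\mathcal I|$. By Step~2, each unordered
pair in $\mathcal I$ contributes at least one to $\sum_{i\in\mathcal I}d_i$.
Hence
\[
  \sum_{i=0}^B(K-d_i)_+\le rK-\binom r2=\sum_{t=0}^{r-1}(K-t)
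  \le\frac{K(K+1)}2 .
\]
Substitution in \eqref{eq:scores} proves \eqref{eq:tvi} conditionally, and
taking expectations proves it unconditionally. \qed

\section{Proofs for Normal Limits}

\subsection*{S2.1\; Proof of Theorem~\ref{thm:normal}}

Index the sequence by $n$. Suppose first that $\calG$ is trivial and $H$ is
nonrandom. It suffices to show that every subsequence has a further subsequence
along which the asymptotic bound holds.

\paragraph{Step 1: truncation.}
Let $\mathcal S$ be the collection of distinct usable sets among the $S_{il}$.
It has at most $\binom{B+1}2$ members. Put $F_S=(\Psihat_S-\Psi_0)/s_S$, and
write $F^{(i)}$ for the vector in Assumption~\ref{ass:normal}. Pass to a
subsequence on which the pattern of usable pairs $(i,l)$ is constant. The set
of correlation matrices is compact, so we may also assume that
$F^{(i)}\Rightarrow N(0,\Sigma^{(i)})$ for each $i$, where $\Sigma^{(i)}$ has
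unit diagonal.

For a fixed level $L$, the fourth moment of $F_S$ clipped to $[-L,L]$ converges
to a number at most 3. A diagonal argument gives levels $L_n\to\infty$ for
which the clipped variables $\tilde F_S$ have bounded fourth moments. By
tightness, $\PP(\tilde F_S\ne F_S)\to0$. Thus
\begin{equation}
  \mathrm{Cov}(\tilde F^{(i)})\to\Sigma^{(i)},\qquad i=0,\ldots,B.
  \label{eq:covlimit}
\end{equation}

\paragraph{Step 2: decomposition of the covariance.}
Define the martingale differences
\[
  \Delta_{j,S}=\EE(\tilde F_S\mid O_1,\ldots,O_j)
              -\EE(\tilde F_S\mid O_1,\ldots,O_{j-1}),
\]
and let $C_j$ be the covariance matrix of $(\Delta_{j,S})_{S\in\mathcal S}$. By
orthogonality, the covariance matrix of $(\tilde F_S)_{S\in\mathcal S}$ is
$\sum_jC_j$. If $j\notin S$, then $\tilde F_S$ does not involve $O_j$, and
independence gives $\Delta_{j,S}=0$. The row and column of $C_j$ indexed by $S$
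then vanish. Decompositions of this type also appear in the study of latent
causal structures \citep{kela2020}.

\paragraph{Step 3: a linear Gaussian substitute.}
Let $G_j\sim N(0,C_j)$ be independent, and define
\[
  T_S=\sum_{j\in S}G_{j,S}.
\]
Since $G_{j,S}=0$ almost surely for $j\notin S$, the vector $(T_S)$ has
covariance $\sum_jC_j$. By \eqref{eq:covlimit},
$T^{(i)}\Rightarrow N(0,\Sigma^{(i)})$ for each $i$. Regard the $G_j$ as
clusters and the $T_S$ as subsample estimators of zero. They satisfy
Assumption~\ref{ass:reflect} with $R_jG_j=-G_j$. Theorem~\ref{thm:finite}
therefore gives \eqref{eq:tvi} for $T$ at every $n$.

\paragraph{Step 4: passage to the limit.}
Given $I=i$, the event $\underline\Psi_k>\Psi_0$ depends only on the signs of
the coordinates of $F^{(i)}$. Its boundary lies in the coordinate hyperplanes,
which are null under $N(0,\Sigma^{(i)})$. Its probabilities under $F^{(i)}$ and
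$T^{(i)}$ thus have the same limit. Averaging over $i$ and summing over $k$
proves the claim for trivial $\calG$ and nonrandom $H$.

In general, place all terms of the sequence on one probability space. Every
subsequence has a further subsequence along which the distances in
Assumption~\ref{ass:normal} tend to zero almost surely. Apply the result just
proved to the conditional laws given $(\calG,H)$. The conditional probabilities
are bounded, so the reverse Fatou inequality completes the proof. \qed

\subsection*{S2.2\; Proof of Corollary~\ref{cor:quadratic}}

There are finitely many subsets and possible matrices $H$. Pass to a
subsequence on which usability is constant and the covariance matrix of the
displayed linear-quadratic forms converges. Its diagonal entries equal one. Any
fixed linear combination of these forms equals
$\ell^\top\zeta+\zeta^\top M\zeta-\tr M$, with $\|\ell\|$ and $\|M\|_F$ bounded
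and $\|M\|_{\mathrm{op}}\to0$. Its cumulant of order $r\ge3$ is
\[
  2^{r-1}(r-1)!\,\tr M^r+2^{r-3}r!\,\ell^\top M^{r-2}\ell
  =O(\|M\|_{\mathrm{op}}^{r-2})\to0 .
\]
The method of moments and the Cram\'er--Wold device give a centered joint
normal limit. Every subsequence has such a further subsequence, so
Assumption~\ref{ass:normal} holds. \qed

\subsection*{S2.3\; Proof of Proposition~\ref{prop:jk}}

Let $O_j=(X_j,W_j)$ with $W_j\in\mathbb R^J$, and for $|S|\ge2$ put
\[
  \Psihat_S=\bar X_S+\binom{|S|}2^{-1}\sum_{j<l;\ j,l\in S}W_j^\top W_l .
\]
Take all variables independent. For $j=1,2$, let $X_j\sim N(\Psi_0,J^2)$ and
$W_j\sim N\bigl(0,\binom J2J^{-1/2}I\bigr)$. For $j>2$, let
$X_j\sim N(\Psi_0,1)$ and $W_j=0$. The variables
\[
  Z_1=\frac{X_1-\Psi_0}J,\qquad Z_2=\frac{X_2-\Psi_0}J,\qquad
  Z_3=\binom J2^{-1}W_1^\top W_2
\]
have unit variance and converge to independent standard normal variables, which
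we denote by the same symbols. The vector of refit errors is a centered
Gaussian vector plus a constant vector times the independent variable $Z_3$.
Assumption~\ref{ass:normal} therefore holds with $s_S$ the standard deviation
of $\Psihat_S$.

For a U-statistic, $\bar\Psi_{(-\cdot)}=\Psihat$. Direct substitution gives
$\Psihat-\Psi_0=Z_1+Z_2+Z_3+o_P(1)$ and
$\Psihat-\Psihat^{(-j)}=Z_j+Z_3+o_P(1)$ for $j=1,2$. For $j>2$,
\[
  \Psihat-\Psihat^{(-j)}=\frac{X_j-\bar X}{J-1}-\frac{2Z_3}{J-2},
\]
and the squares of these terms sum to $O_P(J^{-1})$. Hence
$(\Psihat-\Psi_0,\VarJK)\Rightarrow(Z,\|A\|^2)$, where $Z=Z_1+Z_2+Z_3$ and
$A=(Z_1+Z_3,Z_2+Z_3)$.

Given $A$, the variable $Z$ is normal with variance $1/3$. Setting its
conditional mean to zero can only reduce $\PP(|Z|>c\|A\|\mid A)$. The
covariance matrix of $A$ has eigenvalues 3 and 1. Thus
\[
  \PP(|Z|>c\|A\|)\ge\PP(N_0^2>9c^2N_1^2+3c^2N_2^2).
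\]
By the polar-coordinate identity
$\PP(|N_0|>x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2t)}\,dt$, the right side
equals
\[
  \frac2\pi\int_0^{\pi/2}
  \frac{\sin^2t\;dt}{\sqrt{(\sin^2t+9c^2)(\sin^2t+3c^2)}}
  \ge\frac1{2\sqrt{(1+9c^2)(1+3c^2)}} .
\]
The portmanteau theorem finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:median} (Coverage Without a Limit Law)}

Drop the superscript $+$, and put $U_a=\Phi\{N_0+\sqrt2\,\Phi^{-1}(a)\}$.
Steps~1--5 show that
\begin{equation}
  \EE(U-u)_+\le\EE(U_a-u)_++C\iota^c,\qquad 0\le u\le1 .
  \label{eq:convex}
\end{equation}
Step~6 deduces the theorem. Fix $u$, $\epsilon\in(0,1/4]$, and $\eta\in(0,1]$.

\paragraph{Step 1: the Gaussian comparison function.}
Let $\rho=1/\sqrt2$. Write $\Phi_\rho$ and $\phi_\rho$ for the distribution
function and density of a standard bivariate normal vector with correlation
$\rho$. As in \citet{de2016}, define
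\[
  \Lambda(x,y)=\Phi_\rho(p,q),\qquad p=\Phi^{-1}(x),\quad q=\Phi^{-1}(y).
\]
Subscripts on $\Lambda$ denote partial derivatives. We have
$\Lambda_1=\Phi\{(q-\rho p)/\sqrt{1-\rho^2}\}\in[0,1]$, the symmetric formula
for $\Lambda_2$, and
\begin{equation}
  \Lambda_{11}=-\rho\frac{\phi_\rho(p,q)}{\phi(p)^2},\qquad
  \Lambda_{12}=\frac{\phi_\rho(p,q)}{\phi(p)\phi(q)},\qquad
  \Lambda_{22}=-\rho\frac{\phi_\rho(p,q)}{\phi(q)^2}.
  \label{eq:derivatives}
\end{equation}
Thus $\Lambda$ is 1-Lipschitz and concave in each argument. Since
$\Lambda(0,y)=0$ and $\Lambda(1,y)=y$, concavity gives $\Lambda(x,y)\ge xy$.

Each second or third derivative of $\Lambda$ is a polynomial in $(p,q)$ times
the exponential of a quadratic form. On the square
$\mathcal Q=[\epsilon,1-\epsilon]^2$ we have $p^2,q^2\le2\log(1/\epsilon)$. All
these derivatives are therefore bounded in absolute value on $\mathcal Q$ by
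$M=C_0\epsilon^{-C_0}$, for a universal $C_0$.

\paragraph{Step 2: an expansion that tolerates large increments in one
argument.}
Let $(x,y)$ and $(x+s,y+t)$ lie in $\mathcal Q$, and put
$\tilde s=s\one\{|s|\le\eta\}$. We claim that
\begin{align}
  \Lambda(x+s,y+t)\le{}&\Lambda+\Lambda_1s+\Lambda_2t
  +\tfrac12\bigl(\Lambda_{11}\tilde s^2+2\Lambda_{12}\tilde st
  +\Lambda_{22}t^2\bigr)\notag\\
  &+2M\bigl(\eta s^2+\eta^{-3}|t|^3\bigr),
  \label{eq:onestep}
\end{align}
where $\Lambda$ and its derivatives on the right are evaluated at $(x,y)$.

If $|s|\le\eta$, the Taylor remainder is at most
$M(|s|+|t|)^3/6\le M(|s|^3+|t|^3)$, which gives \eqref{eq:onestep}. If
$|s|>\eta$, concavity in each argument gives
\[
  \Lambda(x+s,y+t)\le\Lambda(x+s,y)+\Lambda_2(x+s,y)\,t
  \le\Lambda+\Lambda_1s+\Lambda_2t+M|st|.
\]
Here $\tilde s=0$ and $\Lambda_{22}\ge-M$, so it remains to bound $|st|+t^2$.
When $|t|\le\eta|s|$, this is at most $2\eta s^2$. Otherwise $|s|<|t|/\eta$ and
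$|t|>\eta^2$, so it is at most $2t^2/\eta\le2|t|^3/\eta^3$. This proves
\eqref{eq:onestep}.

\paragraph{Step 3: revealing one cluster at a time.}
Let $\xi_j=\one\{j\in S\}$, and define
\[
  f=\one\{\Psihat_S>\Psi_0\},\qquad
  g=\gamma(U),\qquad \gamma(x)=\min\{1,(x-u)_+/\epsilon\}.
\]
Put $f_\epsilon=\epsilon+(1-2\epsilon)f$ and
$g_\epsilon=\epsilon+(1-2\epsilon)g$. With
$\mathcal F_j=\sigma(O_l,\xi_l:l\le j)$, the martingale
\[
  (x_j,y_j)=\bigl(\EE(f_\epsilon\mid\mathcal F_j),
                  \EE(g_\epsilon\mid\mathcal F_j)\bigr)
\]
takes values in $\mathcal Q$. Denote its increments by $(s_j,t_j)$, and write
$\EE'$ for expectation given $\mathcal F_{j-1}$.

The variable $g$ does not involve $S$. Given $\mathcal F_{j-1}$, the increment
$t_j$ is therefore a mean-zero function of $O_j$ alone. When $\xi_j=0$, the
variable $f$ does not involve $O_j$, and neither does
$\tilde s_j=s_j\one\{|s_j|\le\eta\}$. Consequently
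$\EE'\{(1-\xi_j)\tilde s_jt_j\}=0$. With
$\alpha=(\EE'\tilde s_j^2)^{1/2}$ and $\beta=(\EE't_j^2)^{1/2}$,
Cauchy--Schwarz gives
\[
  \EE'(\tilde s_jt_j)=\EE'(\tilde s_j\,\xi_jt_j)
  \le\alpha\,\{\EE'(\xi_jt_j^2)\}^{1/2}=\rho\alpha\beta .
\]
Because $\Lambda_{12}>0$, formula \eqref{eq:derivatives} at
$(x_{j-1},y_{j-1})$ now yields
\[
  \EE'\bigl(\Lambda_{11}\tilde s_j^2+2\Lambda_{12}\tilde s_jt_j
  +\Lambda_{22}t_j^2\bigr)
  \le-\rho\,\phi_\rho(p,q)
  \Bigl(\frac\alpha{\phi(p)}-\frac\beta{\phi(q)}\Bigr)^2\le0 .
\]
The linear terms in \eqref{eq:onestep} have conditional mean zero, and
$\sum_j\EE s_j^2=\mathrm{Var}(f_\epsilon)\le1$. Summing over $j$, we obtain
\begin{equation}
  \EE\Lambda(f_\epsilon,g_\epsilon)\le\Lambda(\EE f_\epsilon,\EE g_\epsilon)
  +2M\Bigl(\eta+\eta^{-3}\sum_j\EE|t_j|^3\Bigr).
  \label{eq:telescoped}
\end{equation}

\paragraph{Step 4: control of the third moments.}
The variable $U_{-j}$ does not involve $O_j$. With
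$v_j=\gamma(U)-\gamma(U_{-j})$, it follows that
\[
  t_j=(1-2\epsilon)\{\EE(v_j\mid\mathcal F_j)-\EE(v_j\mid\mathcal F_{j-1})\}.
\]
The function $\gamma$ is $\epsilon^{-1}$-Lipschitz, so Jensen's inequality
gives $\EE|t_j|^3\le8\epsilon^{-3}\EE|U-U_{-j}|^3$.

Next, $U_{-j}=\EE(f\mid O,\xi_j=0)$, and hence
$U-U_{-j}=\EE\{f(2\xi_j-1)\mid O\}$. The variables $2\xi_j-1$ are centered and
orthonormal. Bessel's inequality gives
$\sum_j(U-U_{-j})^2\le\mathrm{Var}(f\mid O)\le1/4$. Therefore
\begin{equation}
  \sum_j\EE|t_j|^3\le2\epsilon^{-3}\iota .
  \label{eq:third}
\end{equation}

\paragraph{Step 5: the convex comparison.}
Since $g$ is a function of $O$, we have $\EE(Ug)=\EE(fg)$. Also
$|f_\epsilon-f|\le\epsilon$ and $|g_\epsilon-g|\le\epsilon$. Combining
$xy\le\Lambda(x,y)$ with \eqref{eq:telescoped}, \eqref{eq:third}, and the
Lipschitz property of $\Lambda$ gives
\[
  \EE(Ug)\le\Lambda(a,\EE g)+4\epsilon
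  +2M\{\eta+2(\eta\epsilon)^{-3}\iota\}.
\]
The standard normal variables $-(N_0+N_1)/\sqrt2$ and $-N_0$ have correlation
$\rho$. Conditioning on $N_0$ shows that, for every $y\in[0,1]$,
\[
  \Lambda(a,y)-uy=\EE\bigl[(U_a-u)\one\{-N_0\le\Phi^{-1}(y)\}\bigr]
  \le\EE(U_a-u)_+ .
\]
Finally, $(U-u)_+\le(U-u)g+\epsilon$. Together these inequalities give
\[
  \EE(U-u)_+\le\EE(U_a-u)_++5\epsilon
  +2M\{\eta+2(\eta\epsilon)^{-3}\iota\}.
\]
If $\iota>0$, take $\eta=\iota^{1/4}$ and $\epsilon=\iota^c/4$, with
$c=1/(4C_0+16)$. The error is then at most
$5\epsilon+6C_0\epsilon^{-C_0-3}\iota^{1/4}\le C\iota^c$. If $\iota=0$, let
$\eta\to0$ and then $\epsilon\to0$. This proves \eqref{eq:convex}.

\paragraph{Step 6: from fractions to order statistics.}
Given $O$, the number of refits above $\Psi_0$ is $\mathrm{Bin}(B,U)$. Hence
\[
  \sum_{k=1}^Km_k^+=\EE\varphi(U),\qquad
  \varphi(x)=\EE\{\mathrm{Bin}(B,x)-B+K\}_+ .
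\]
The function $z\mapsto(z-B+K)_+$ is convex, vanishes at zero, and has
increments in $[0,1]$. Differentiating the binomial expectation shows that
$\varphi(0)=0$, $\varphi''\ge0$, and $0\le\varphi'\le B$. Thus
\[
  \varphi(x)=\varphi'(0)\,x+\int_0^1\varphi''(u)(x-u)_+\,du
\]
is a mixture of the functions in \eqref{eq:convex}, with total mass
$\varphi'(1)\le B$. It follows that
$\EE\varphi(U)\le\EE\varphi(U_a)+CB\iota^c$. Given $N_0$, the events
$\{N_0+N_b+\sqrt2\,\Phi^{-1}(a)>0\}$ are independent with probability $U_a$. So
$\EE\varphi(U_a)=\sum_{k\le K}\pi_k(a)$, which proves \eqref{eq:median}. The
asymptotic assertion follows from continuity and monotonicity of $\pi_k$. \qed

\section{Length Calculations and Counterexamples}

Throughout this section, $S_1,\ldots,S_B$ are the subsets of the independent
design, and $\xi_{bj}=\one\{j\in S_b\}$.

\subsection*{S4.1\; Proof of Proposition~\ref{prop:linear}}

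Since $|S_b|/J\to1/2$ in probability,
\[
  \sqrt J(\Psihat_{S_b}-\Psi_0)
  =\frac1{\sqrt J}\sum_jD^*(O_j)
  +\frac1{\sqrt J}\sum_j(2\xi_{bj}-1)D^*(O_j)+\delta\sigma+o_P(1).
\]
The $B+1$ normalized sums are uncorrelated and have variance $\sigma^2$. The
multivariate central limit theorem gives the stated limit, from which the
remaining assertions follow.

For Table~\ref{tab:length}, write $z_\alpha=\Phi^{-1}(1-\alpha)$. In units of
$\sigma/\sqrt J$, the length of $\CI_k$ converges to $N_{(B+1-k)}-N_{(k)}$, and
the Wald length is $2z_{0.025}=3.92$. The expected range of 39 standard normal
variables is 4.30. For the random rank, the mean length tends to
$2\phi(z_{0.05})/0.05=4.13$. For the fixed rank it tends to
$2z_{0.0125}=4.48$. At exact level 95\%, the HulC uses five batches with
probability 0.6 and six otherwise. The corresponding expected normal ranges are
2.326 and 2.534, so its mean length is
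$0.6\sqrt5\,(2.326)+0.4\sqrt6\,(2.534)=5.60$. \qed

\subsection*{S4.2\; Proof of Proposition~\ref{prop:counter}}

\emph{Part (a).} Let $O_j=(X_j,X_j')$ have independent components
$X_j\sim N(\Psi_0,1)$ and $X_j'\sim N(0,1)$. Fix an integer $r\ge1$. For
nonempty $S$ with smallest element $j$, set
\[
  \Psihat_S=X_j+\one\{j>r\}\,(-1)^{|S|}JX_j' .
\]
The event $\mathcal A=\{X_1,\ldots,X_r>\Psi_0\}$ has probability $2^{-r}$. On
$\mathcal A$, every subset that meets $\{1,\ldots,r\}$ gives an estimate above
$\Psi_0$. The remaining subsets form a fraction $2^{-r}$ of all subsets. Given
$\min S=j$ with $r<j<J$, the parity of $|S|$ is uniform, and it determines the
sign of the error whenever $J|X_j'|>|X_j-\Psi_0|$. The probability of the last
event tends to one. Hence $1-U^+\to2^{-r-1}$ in probability on $\mathcal A$,
and
\[
  \liminf_{J\to\infty}m_k^+\ge2^{-r}\,\PP\{\mathrm{Bin}(B,2^{-r-1})<k\}.
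\]
Let $B\to\infty$ with $k/B\to\lambda>2^{-r-1}$. The right side tends to
$2^{-r}$, and $2^{-r}/\lambda$ can be made arbitrarily close to two.

\emph{Part (b).} Let $O_j=\Psi_0+E_j$, with $E_j$ standard exponential, and put
$\Psihat_S=\min_{j\in S}O_j-(\log2)/|S|$. This estimator has median $\Psi_0$
for every nonempty $S$. All $B$ refits exceed $\Psi_0$ when the subsets are
nonempty and $\min_{j\le J}E_j>(\log2)/\min_b|S_b|$. Given the subsets, this
has probability $2^{-J/\min_b|S_b|}$, which tends to $1/4$ in probability. \qed

\subsection*{S4.3\; Derivation of \eqref{eq:boundary}}

Condition on the subsets, and put
$\Gamma_{bb'}=J|S_b\cap S_{b'}|/(|S_b||S_{b'}|)$. In probability,
$\Gamma_{bb'}\to1+\one\{b=b'\}$. The vector
$\{\sqrt J(\bar X_{S_b}-\Psi_0)\}_b$ is normal with covariance
$\sigma^2\Gamma$, and it is independent of the bilinear terms. Those terms are
\[
  \sqrt J\,\bar V_{S_b}^\top\bar W_{S_b}
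  =\frac1{\sqrt J}\sum_{l=1}^p(\sqrt J\,\bar V_{S_b,l})(\sqrt J\,\bar W_{S_b,l}).
\]
As vectors in $b$, the summands are i.i.d.\ in $l$ and centered, with
covariance $(\Gamma_{bb'}^2)$ and bounded fourth moments. Lyapunov's theorem
gives a joint normal limit for the scaled refit errors. Its variances are
$2\sigma^2+4\kappa$ and its covariances are $\sigma^2+\kappa$, which is the law
in \eqref{eq:boundary}. The same argument on the full sample gives the oracle
variance $\sigma^2+\kappa$. \qed

\end{document}
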